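# Subquadratic Optimal Placement of a Fixed Number of Rows with Fixed Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of cells in $k$ rows when the ordering within each row is prescribed and the weighted bounding box netlength of an arbitrary netlist is to be minimized. For every fixed $k$ we give a randomized algorithm that finds an exact optimum with high probability, for arbitrary real widths, pin offsets and positive net weights. With $m$ cells and pins it takes $O(m^{3/2}\log^{O(1)}m)$ time. If the ratio of the row width to the smallest cell width is polynomial in $m$, the time drops to $O(m\log^{O(1)}m)$. The standard minimum cost flow approach gives only a quadratic bound for real data.

## 1. Introduction

Detailed placement often ends with a step in which all cells keep their rows and their ordering, and only the free space is redistributed. Usually one row is optimized while the others are held fixed. This can miss the optimum, since connected cells in different rows may have to move together. In this paper several rows are optimized simultaneously.

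We are given $k$ rows $[0,W]$ and, for each row, a sequence of cells with positive widths summing to at most $W$. A feasible placement puts the cells into their rows in this order without overlaps. Each pin either is fixed or has a given offset within a cell. Each net has a positive weight, and we minimize the weighted sum of the horizontal extents of the nets. We call this the Ordered $k$-Row Problem ($k$-ORP). Let $m$ be the number of cells and pins, and $w_{\min}$ the smallest cell width.

For $k=1$ the Clumping Algorithm of Kahng, Tucker and Zelikovsky [9] finds an optimum. Brenner and Vygen [3] implemented it in $O(m\log^2m)$ time for arbitrary real data, and a method of Kolmogorov, Pock and Rolínek [10] gives $O(m\log\log m)$. Hougardy, Neuwohner and Schorr [8] treat two rows with cells of double height. These algorithms rely on a separate cost function for each cell, which is not available when nets connect different movable rows.

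For general $k$ the problem is dual to a minimum cost flow problem [16], and Orlin's algorithm [12] takes $O(m^2\log^2m)$ time, as noted in [3]. To our knowledge this bound has not been improved for real data and general fixed $k$. The recent flow algorithms [2, 4, 11] are faster only for integers of moderate bit length. The results for small treewidth [5, 6] do not apply, since even two rows can carry a netlist of treewidth $\Omega(m)$.

We show that for every fixed $k$ the $k$-ORP can be solved exactly, with high probability, in time

$$O\Big(m\cdot\min\Big\{\sqrt m,\ 1+\log\frac W{w_{\min}}\Big\}\cdot\log^{O(1)}m\Big).$$

The input numbers are only added, subtracted and compared. The exponent of the logarithm is independent of $k$, but the constant factor grows very quickly with $k$, and we make no claim of practicality. Whether a near-linear bound holds for arbitrary $W/w_{\min}$ remains open.

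We use one algorithm as a black box [11, Theorem 2.1]: a minimum cost flow problem with $n$ vertices, $a$ arcs and integer data of absolute value at most $B$ can be solved in expected time $O((n+a)\log^{O(1)}(n+B))$. Using [2] instead costs an additional factor $m^{o(1)}$.

Several other ideas are borrowed. Solving rounded instances in order to delete or contract arcs is due to Tardos [14] and Orlin [12]. Working on a compact network for the currently relevant numbers comes from [5, 13]. Lemma 4.2 adapts the mimicking networks of [7], and the hubs of Section 6 follow [1, 15]. What is new is the way in which the row orderings make these tools apply to arbitrary netlists.

## 2. Notation

A *chain problem* asks for a vector $x\in\mathbb R^V$ and consists of the following data:

- $V$ is partitioned into $K$ linearly ordered *chains*, and also into a sequence of *blocks*. The block index is nondecreasing along each chain.
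- Consecutive vertices $u,v$ of a chain in the same block are joined by a *gap arc*, which requires $x(v)\ge x(u)$ and has length 0, or by a *rigid arc* of length $g\ge0$, which requires $x(v)-x(u)=g$.
- Consecutive vertices in different blocks are either not joined, or joined by a rigid arc of arbitrary real length, called a *link*.
- The objective $F(x)$, to be minimized, is $\sum_vb(v)x(v)$ plus a sum of *terms* $\tau\max_{v\in S}x(v)$ or $-\tau\min_{v\in S}x(v)$. Here $\tau>0$, and each $S$ lies within one block. Adding a constant to $x$ does not change $F$.

The *size* of a problem or block is its number of vertices plus $\sum|S|$. We write $N\ge2$ for an upper bound on the size. Vectors differing by a constant are identified, and $\|x\|:=\max x-\min x$ is the *spread* of $x$. In Sections 3 to 5, $K$ is constant and $\tilde O$ hides powers of $\log N$.

A chain problem is always feasible. It can be written as

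$$\min\Big\{\sum b(v)x(v):\ x(v)-x(u)\ge g(e)\text{ for all arcs }e=(u,v)\Big\}.$$

In this *network*, a rigid arc becomes two opposite arcs of lengths $g$ and $-g$. A max-term becomes a *term vertex* with $b=\tau$ and arcs of length 0 from $S$. A min-term becomes one with $b=-\tau$ and arcs of length 0 to $S$. The dual maximizes $\sum g(e)f(e)$ over flows $f\ge0$ with net inflow (*demand*) $b(v)$ at each vertex. Hence boundedness does not depend on the lengths.

The next two facts are standard.

**Lemma 2.1** *Suppose that a chain problem with additional constraints $x(v)\ge x(u)$ has an optimum. Let $U>\sum_{v\in V}|b(v)|+\sum\tau$. Replacing any constraints of this form by summands $U(\max\{x(u),x(v)\}-x(v))$ does not change the optimum solutions.*

**Proof:** Some optimum flow has no directed cycles, so its values are less than $U$. These values are Lagrange multipliers, so every violation costs more than it saves. □

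**Lemma 2.2** *Let $x$ be optimum. If the lengths of the rigid arcs are changed by a total of $\eta$, the new problem has an optimum $x'$ with $\|x'-x\|\le\eta$.*

**Proof:** It suffices to change one arc $(u,v)$. In the network, let $z$ be a new optimum, let $d:=z-x$, and let $d'$ be $d$ clipped to the interval between $d(u)$ and $d(v)$. Each difference of two entries of $d'$ lies between 0 and the corresponding difference of $d$. So $x+d'$ is feasible for the new problem, and $z-d'$ for the old one. The objective is linear, so both are optimum. □

We now turn the $k$-ORP into a chain problem with one block, $K=k+1$ and $N=O(m)$.

- The left edge, the pins and the right edge of each cell form a path of rigid arcs. Neighbouring cells are joined by gap arcs.
- One more rigid chain carries the fixed pins and, for each row, vertices at 0 and $W$. Fixed pins outside $[0,W]$ are moved to the nearer end, which changes the netlength by a constant.
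- Each net gives a max-term on its last pin in each chain, and a min-term on its first pin in each chain.
- The row boundaries are enforced by Lemma 2.1.

Each vertex lies in at most two terms, and each term has at most one vertex per chain.

Finally we add $\varepsilon\sum_{v\in V}(x(v)-x(v_0))$ to $F$, for a fixed vertex $v_0$ and a sufficiently small $\varepsilon>0$, handled symbolically. This selects one of the optimum placements. Now no set of network vertices containing some but not all of $V$ has total demand zero, so the support of every flow connects $V$. By complementary slackness the optimum is unique. This remains true after changing lengths, deleting arcs or making gap arcs rigid, as long as the problem is bounded.

## 3. The Splitting Algorithm

Consider a chain problem with a unique optimum $x^*$. Let $\sigma$ be the largest spread of $x^*$ on a block. We shall refine the blocks until $\sigma=0$.

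To *split* a block means to replace it by two consecutive blocks $B',B''$, where $B'$ contains an initial part of each chain. Gap arcs from $B'$ to $B''$ are deleted, and rigid ones become links. Max-terms meeting $B''$ are restricted to $B''$, and min-terms meeting $B'$ are restricted to $B'$.

The result is a relaxation. It agrees with the old problem at every $x$ with $\max x(B')\le\min x(B'')$. The *margin* of the split is $\min x^*(B'')-\max x^*(B')$. If the margin is positive, $x^*$ remains the unique optimum by convexity, and we call the split *valid*.

If $z$ is constant on each block, then $F(z+y)=F(z)+F(y)$. So substituting $x=z+y$ merely subtracts $z(v)-z(u)$ from the length of each rigid arc $(u,v)$. Also, a bounded problem in which all lengths are zero is homogeneous, and hence has the optimum solution 0.

The graph of blocks and links is connected, since otherwise one component could be shifted without increasing $F$. Choose a spanning tree, and let $p$ be constant on blocks and satisfy all tree links. The *residual* of a rigid arc $e=(u,v)$ is $g(e)-p(v)+p(u)$. Let $\Delta$ be the largest absolute residual.

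**Lemma 3.1** *We have $\|x^*-p\|\le N\Delta$, $\sigma\le N\Delta$ and $\Delta\le N\sigma$.*

**Proof:** The vector $p$ is optimum for the lengths $p(v)-p(u)$. So Lemma 2.2 gives the first claim, which implies the second.

An arc within a block has residual at most $\sigma$. The residual of a non-tree link is the signed sum of the link lengths on its fundamental cycle. As $x^*$ satisfies all links, this is a sum of at most $N$ differences of $x^*$ within blocks of the cycle. □

Let $M:=6N^3$. A *jump* of a vector on a block is the difference of two consecutive values in sorted order.

**SPLITTING ALGORITHM**

*Input:* A chain problem with a unique optimum $x^*$.
*Output:* $x^*$.

① Determine $p$ and $\Delta$. **If** $\Delta=0$ **then** return $p$.

② Set $\theta:=\Delta/M$. For each rigid arc let $g'$ be its residual divided by $\theta$, rounded towards zero.

③ Find an optimum $y$ for the lengths $g'$.

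④ Split each block at all jumps of $y$ greater than $2N$. Blocks on which $y$ has spread at most $2N^2$ may be skipped. Go to ①.

One pass through these steps is called a *round*.

**Theorem 3.2** *Every split has margin greater than $N\theta$, and every round at least halves $\sigma$ and $\Delta$. The algorithm returns $x^*$.*

**Proof:** The vector $p+\theta y$ is optimum for lengths that differ from $g$ by less than $\theta$ each. Hence $\|p+\theta y-x^*\|\le N\theta$. Since $p$ is constant on blocks, the claim on margins follows.

After ④, $y$ has spread at most $2N^2$ on every block. So the new $\sigma$ is at most $3N^2\theta=\Delta/(2N)$, and Lemma 3.1 shows that both quantities are halved. Since $\sigma$ has only finitely many possible values, it reaches 0, and then $p=x^*$. □

Step ③ is a problem with small integer lengths but real weights. In Section 6 we prove the following, for arbitrary $K$.

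**Theorem 3.3** *Consider a chain problem with integer lengths of absolute value at most $M$, where $M\ge1$. In time $N(K\log(NM))^{O(1)}$ one can find, with high probability, an integral feasible $x$ such that $F(x)\le F(x')$ for all feasible $x'$ with $\|x'\|\le NM$.*

If the problem is bounded, then $x$ is optimum: apply Lemma 2.2, starting from lengths zero. If all lengths are zero, then $F(x)<0$ exactly when the problem is unbounded. So we can also test boundedness.

The error probability is $(NM)^{-c}$ for any desired constant $c$. We use the value $M$ of the whole instance in all calls, and may therefore assume that no call fails.

## 4. Analysis of the running time

There may be linearly many rounds, so a round must avoid most of the instance. We store the blocks in order at the leaves of an AVL tree.

A node $I$ represents an interval of blocks. Its *terminals* are the first and last vertex of each chain within $I$. All arcs between $I$ and the rest end at terminals. The *components* of $I$ are those of its graph of blocks and links.

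The spanning forest of a node consists of the forests of its children and some of the at most $K$ links between them. At the root this is the spanning tree of Section 3. Each node stores:

- for each terminal, its component, the number of vertices of that component, and its value of $p$ relative to that component;
- the residuals of the links between its children;
- the largest absolute residual $\Delta(I)$ within $I$.

These data can be computed from those of the children in constant time.

The *zero problem* of $I$ is the restriction of the problem to $I$, with all lengths set to zero. Let $F_I$ be its objective.

**Lemma 4.1** *Let $y$ be feasible for the zero problem of $I$, and let $C$ be a union of components of $I$. Clip $y$ on $C$ to an interval containing the values of all terminals in $C$. The result $y'$ is feasible, and $F_I(y')\le F_I(y)$.*

**Proof:** On $C$, both $y'$ and $y-y'$ are nondecreasing functions of $y$. So both are feasible, and $F_I(y)=F_I(y')+F_I(y-y')$. The vector $y-y'$ vanishes at the terminals. Extended by zero, it is feasible for the whole problem with lengths zero. That problem is bounded, so $F_I(y-y')\ge0$. □

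**Lemma 4.2** *The vertices of $I$ can be partitioned into $O(1)$ classes, the terminals being singletons, such that all feasible terminal values have an optimum extension in the zero problem that is constant on each class.*

**Proof:** The sets $X$ with feasible incidence vector $\chi_X$ are closed under union and intersection, and $F_I(\chi_X)$ is submodular. For each set $A$ of terminals choose, if possible, a minimizer $X_A$ among the feasible sets containing exactly the terminals in $A$. Two non-terminals belong to the same class if no $X_A$ separates them.

Let terminal values with minimum $\alpha$ and maximum $\beta$ be given. By Lemma 4.1 we need only consider extensions with values in $[\alpha,\beta]$. For these,

$$F_I(y)=\alpha F_I(\mathbf 1)+\int_\alpha^\beta F_I(\chi_{\{y>t\}})\,dt .$$

Let $A_1\subset A_2\subset\dots$ be the upper level sets of the terminal values. By submodularity and induction, $X_{A_1}\cup\dots\cup X_{A_j}$ is a minimizer for $A_j$. These sets are nested, so they are the level sets of an optimum extension. □

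Contracting the classes and merging equal terms and constraints gives the *reduced problem* of $I$, of constant size. We store it together with the sets $X_A$.

At an inner node we apply the construction, by enumeration, to the two reduced problems of the children joined by their links. This takes constant time.

At a leaf we add a chain consisting of one rigid arc of length 1, and give its first vertex the demand $-F_I(\mathbf 1)$. For each feasible $A$ we use Lemma 2.1 to tie the terminals in $A$ to the second vertex and the other terminals to the first. Theorem 3.3 and clipping then give $X_A$. For a block of size $s$ this takes $\tilde O(s)$ time.

We now implement a round. Call a node *active* if $\Delta(I)\ge\theta$. The active nodes are closed under taking parents, and $g'=0$ within every inactive node.

**Step ③.** Keep the active leaves, and replace each maximal inactive node by its reduced problem. Regard each reduced problem as one block, and turn its internal constraints into terms by Lemma 2.1.

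The remaining arcs form disjoint paths, each spanning an interval of the block sequence. Only $O(1)$ of these intervals contain any given block. Colouring the intervals therefore arranges the paths in $O(1)$ chains, and Theorem 3.3 applies. We obtain $y$ on the active leaves and on the terminals of the maximal inactive nodes.

**Step ④.** Active leaves are split directly. Call an inactive node *stretched* if two terminals of one component $C$ differ in $y$ by more than $2N|C|$, where $|C|$ counts vertices. Starting at the maximal inactive nodes, we proceed as follows.

- At an unstretched node we stop. Every component contains a terminal, so by Lemma 4.1 some optimum extension has spread at most $2N^2$ on each block. These blocks may be skipped.
- At a stretched inner node we extend $y$ optimally to the terminals of both children and visit them. At least one child is stretched, because $C$ consists of components of the children joined by links with $g'=0$.
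- At a stretched leaf we extend $y$ to the block and split it. There is a jump greater than $2N$.

Thus every stretched node that we visit lies above a block that is split. Finally we insert the new leaves and update the tree.

**Lemma 4.3** *Building the tree and performing any one round each take $\tilde O(N)$ time. If all blocks have size at most $s$, and the first $r$ rounds perform $h$ splits, then the first $r+1$ rounds take $\tilde O(N+sh)$ time in total.*

**Proof:** The first claim is clear from the description. A round with $a$ minimal active nodes has $O(a\log N)$ active nodes. If it performs $h'$ splits, it takes $\tilde O(s(a+h'))$ time.

The minimal active nodes are disjoint. By the proof of Lemma 3.1, each contains a block on which $x^*$ has spread at least $\theta/N$. Since $\sigma\le NM\theta$, Theorem 3.2 shows that this block is split within $\ell=O(\log N)$ rounds. Charge the node to that split. Each split is charged $O(\ell)$ times. This accounts for all but the last $O(\ell)$ rounds, for which we use the first claim. □

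**Theorem 4.4** *For fixed $k$, the $k$-ORP with real data can be solved with high probability in time $O(m(1+\log(W/w_{\min}))\log^{O(1)}m)$.*

**Proof:** Initially $\sigma\le W$. After $O(1+\log(W/w_{\min}))$ rounds we have $\sigma<w_{\min}$. Then no block contains both edges of a cell, so each block meets at most two cells of a row.

We now rebuild the instance. Replace the remaining gap arcs by terms, using Lemma 2.1. Give each term private copies of its vertices, and let these copies form a block. Each original vertex also forms a block. The new blocks take the place of their old block, in any order.

Join all vertices and copies belonging to one cell, in this order, by links whose lengths are the differences of their offsets. Treat the fixed chain in the same way. Put the odd-numbered cells of each row on one chain and the even-numbered cells on another. This is possible because cells $j$ and $j+2$ shared no old block.

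The result is an equivalent chain problem of size $O(N)$ with at most $2K$ chains and a unique optimum. Each block has at most one vertex per chain, and constant size. By Lemma 4.3 the problem is solved in $\tilde O(N)$ time. □

## 5. Improved Implementation

If the widths have many different magnitudes, a large block may lose only a few vertices in each round, and the running time can be quadratic. We therefore tentatively assume that blocks are split only near their ends, and check afterwards how long this assumption held.

Let $P$ be the current chain problem, obtained from the $k$-ORP by valid splits, and let $D:=\lceil\sqrt N\rceil$. An arc within a block is a *core arc* if its chain has at least $D$ vertices of this block on either side of it. We repeat the following procedure until the optimum is found.

**PHASE**

① Obtain $Q$ from $P$ by making all core arcs rigid of length 0, contracting them, and merging equal terms.

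② Run the SPLITTING ALGORITHM on $Q$ until $\Delta=0$ or at least $D$ splits have been made. Let $r$ be the number of rounds. For $0\le t\le r$, let $p_t$ and $\Delta_t$ be the values after $t$ rounds, and let $P_t$ arise from $P$ by the splits of these rounds.

③ Find the largest $t$ for which $P_t$ is bounded. Let $d$ be the maximum of $\Delta_t$ and the lengths of the core arcs of $P$. **If** $d=0$ **then** return $p_t$.

④ Split each block of $P$ at all jumps of $p_t$ greater than $3N^2d$.

⑤ Apply $\lceil2\log_2M\rceil$ rounds of the SPLITTING ALGORITHM to $P$, stopping if it returns the optimum.

The problem $Q$ is bounded, so by Section 2 it has a unique optimum $\tilde x$. We regard its vectors as vectors on the vertices of $P$.

**Lemma 5.1** *In ③ we have $\|x^*-p_t\|\le3N^2d$.*

**Proof:** On each block of $P_t$, let $z$ equal the minimum of $\tilde x$ on that block. Lemma 3.1, applied to $Q$, gives $0\le\tilde x-z\le Nd$ and $\|\tilde x-p_t\|\le Nd$.

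Give every rigid arc $(u,v)$ the length $z(v)-z(u)$. A core arc changes by at most $d$, and any other arc by at most $Nd$. With these lengths $z$ is optimum for $P_t$, since $P_t$ is bounded and $z$ is constant on its blocks.

The splits were valid for $Q$, so $z$ respects their order. Hence $P$ and its relaxation $P_t$ agree at $z$, and $z$ is also optimum for $P$ with the new lengths. Lemma 2.2 gives $\|x^*-z\|\le N^2d$, and the claim follows. □

So the answer in ③ is correct and the splits in ④ are valid. After ④ we have $\sigma\le3N^3d$, and after ⑤ we have $\sigma\le d/(2M)$.

**Lemma 5.2** *A phase that does not find the optimum either separates the ends of a core arc or increases the number of blocks of $P$ by at least $D$.*

**Proof:** Suppose that the ends of each core arc remain in one block. Then they differ in $x^*$ by at most $d/(2M)$. In particular all core arcs are shorter than $d$, and so $d=\Delta_t$.

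The vector $x^*$ stays optimum if the core arcs are made rigid with the lengths they have in $x^*$. Changing these lengths to zero gives $Q$. Hence $\|x^*-\tilde x\|\le Nd/(2M)$ by Lemma 2.2.

By Theorem 3.2, the splits of the first $\min\{t+1,r\}$ rounds on $Q$ have margin greater than $Nd/M$ with respect to $\tilde x$. Their margin with respect to $x^*$ therefore exceeds $Nd/(2M)$, and they are valid for $P$. If $t<r$, then $P_{t+1}$ would be bounded. So $t=r$, and since $\Delta_r=d>0$, step ② made at least $D$ splits.

The margins of these splits exceed the final value of $\sigma$. Thus the final blocks refine those of $P_r$. □

**Theorem 5.3** *For fixed $k$, the $k$-ORP with arbitrary real data can be solved with high probability in time $O(m^{3/2}\log^{O(1)}m)$.*

**Proof:** Consider the sum of $\max\{0,|B\cap C|-D\}$ over all blocks $B$ and chains $C$. It is at most $N$ and never increases. Separating the ends of a core arc decreases it by at least $D$. As there are at most $N$ blocks, Lemma 5.2 leaves $O(N/D)$ phases.

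A block of $Q$ has at most $2D$ vertices per chain, of which at most one arose by contraction. Only $O(D)$ of its terms contain an uncontracted vertex, and $O(1)$ other terms remain after merging. So its size is $O(D)$, and ② takes $\tilde O(N+D^2)$ time by Lemma 4.3.

Since $P_{t+1}$ relaxes $P_t$, step ③ can be done by binary search, replaying the splits and testing boundedness with Theorem 3.3. Steps ④ and ⑤ take $\tilde O(N)$ time. Thus a phase takes $\tilde O(N)$ time. □

## 6. Net weights

It remains to prove Theorem 3.3, where the lengths are small integers and the weights are arbitrary. In this section $\tilde O$ hides powers of $K\log(NM)$.

We first normalize the network. Let $R:=NM$. Adding $iR$ to $x$ on the $i$-th block changes $F$ by a constant and makes all lengths nonnegative. Insert gap arcs wherever consecutive vertices are not joined. Add a chain with one rigid arc $(s_0,s_1)$ of length $(N+2)R$. Finally add arcs of length 0 from $s_0$ to the start of every other chain, and from its end to $s_1$. All feasible vectors of spread at most $R$ remain feasible after the shift.

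Let $n$ be the number of network vertices. Multiply all lengths by $n+1$, and give gap arcs and rigid arcs of length 0 the length 1. The problem stays feasible.

From an integral optimum $x'$ we recover one for the previous lengths as follows. Choose an integer $\rho$ such that no $x'(v)+\rho$ is divisible by $n+1$, and take $\lfloor(x'+\rho)/(n+1)\rfloor$. This vector is feasible, and all tight arcs stay tight. So it is optimum by complementary slackness.

Let $G$ be the network without its term vertices. It is strongly connected and has no positive cycle. Its forward chain arcs have positive integer lengths. Every other arc has length 0 or is the reverse of a chain arc. Let $L(u,v)$ be the length of a longest path from $u$ to $v$. If $v$ precedes $v'$ on a chain at distance $\operatorname{dist}(v,v')$, then

$$L(u,v')\ge L(u,v)+\operatorname{dist}(v,v'). \tag{1}$$

So for any $r$, the vertices $v$ with $|L(u,v)|\le r$ form an interval of length at most $2r$ on each chain, whatever the netlist is.

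Let $\omega(v)\ge1$ be the largest length of a chain arc at $v$, or 1 if there is none. Every arc at $v$ has absolute length at most $\omega(v)$. The *variation* of a path is the sum of the absolute lengths of its arcs.

Let $\Lambda:=c\log(NM)$ for a large constant $c$, and let $J$ be minimal with $2^J>\sum\omega(v)$. Give each vertex $\omega(v)$ tickets with independent uniform numbers in $[0,1]$; only their minimum has to be generated. For $0\le j\le J$, the set $H_j$ of *hubs* consists of the vertices with a ticket at most $\Lambda/2^j$. These sets are nested, and $H_0$ contains all vertices. With high probability:

**(a)** Each chain interval of length $O(2^j)$ contains $O(\Lambda)$ vertices of $H_j$.

**(b)** On each of polynomially many paths chosen independently of the tickets, every subpath with total $\omega$ at least $2^j$ meets $H_j$.

Here (a) is a Chernoff bound, and each condition in (b) fails with probability at most $e^{-\Lambda}$.

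On a path satisfying (b), the part up to the first vertex of $H_j$ has variation less than $2^j$. If there is no such vertex, this holds for the whole path. The part between consecutive vertices of $H_j$ is a single arc or has variation less than $2^{j+1}$.

Arcs are numbered, and some are marked as *loose*; initially all are. The *value* of a walk consists of its length, its number of loose arcs, and the smallest number of a loose arc on it. We compare values lexicographically, preferring greater length, then fewer loose arcs, then the smaller number. Improving a subwalk never makes a walk worse, and the best value is attained by a path.

**Lemma 6.1** *After $\tilde O(N)$ preprocessing, each of the following operations takes $\tilde O(1)$ time:*

- *insert an arc of length 0, or a copy or reverse of a chain arc, provided that no positive cycle arises;*
- *return the best value of a walk from $u$ to $v$.*

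*This holds with high probability for any polynomially long sequence of operations that is independent of the tickets.*

**Proof:** For each $j$ we maintain a sparse table of values of walks between vertices of $H_j$. The entry for $(u,v)$ must be at least as good as every longest $u$-$v$-path of variation at most $2^{j+1}$. Entries of length below $-2^{j+1}$ are not stored. Rows and columns are kept in search trees in chain order.

To *prune* a collection of values of walks from $u$ with radius $r$, keep the best value for each end vertex and discard lengths below $-r$. Then keep on each chain only the vertices within distance $2r$ of the first remaining one. By (1), a vertex $v$ whose recorded length is $L(u,v)\in[-r,r]$ survives. For hubs in $H_j$ and $r=O(2^j)$, only $O(K\Lambda)$ vertices remain. In particular, a table row pruned with radius $2^{j+1}$ can be listed in $\tilde O(1)$ time.

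A *forward label* of $u$ at level $j$ is a list of $O(K\Lambda)$ vertices of $H_j$ with values of walks from $u$. For every longest path from $u$ to $H_j$ of variation at most $2^{j+1}$, it must contain the end vertex with a value at least as good. At level 0, the pruned table row of $u$ is such a label.

To pass from level $j$ to $j+1$, repeat the following $O(K\Lambda)$ times. Extend every entry by its pruned table row at level $j$, and by the best direct arc to each chain neighbour in $H_j$. Then prune all old and new entries with radius $2^{j+2}$. At the end keep the vertices of $H_{j+1}$.

To see that this is correct, fix for each end vertex a best path among those to be represented, and apply (b) to it. Its part up to the first vertex of $H_j$ is covered by the old label. Each further part between consecutive vertices of $H_j$ is covered by one extension. Every vertex $v$ of the path has $|L(u,v)|\le2^{j+2}$. So there are $O(K\Lambda)$ parts, and pruning loses none of the required entries. Backward labels are computed symmetrically.

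For a query $(u,v)$, take a best path and the highest level $j$ that it meets. Its variation is less than $2^{j+1}$. So its value is found by combining the forward labels of $u$ with the backward labels of $v$ at common hubs.

To insert an arc $(u,v)$, combine at each level all entries of the backward label of $u$, the new arc, and all entries of the forward label of $v$. Improve the table accordingly. This preserves the invariant: a longest path avoiding the new arc was longest before, and so were the two remaining parts of one that uses it.

We start with the forward chain arcs alone, numbered along the chains. By (a) the tables then have $\tilde O(N)$ entries, including the trivial walks, and these are computed directly. The other arcs are inserted one by one. □

**Lemma 6.2** *For a set $T$ of vertices of $G$ one can construct, in $\tilde O(|T|)$ time, a set of arcs $(u,v)$ of length $L(u,v)$ that preserves $L$ on $T\times T$ with high probability. The data structure is accessed only through queries.*

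**Proof:** For each $u\in T$ and each $j$, use binary search to find the chain intervals on which $|L(u,\cdot)|\le2^{j+1}$, and those on which $|L(\cdot,u)|\le2^{j+1}$.

In the union of all intervals of level $j$, draw each ticket afresh with probability $\min\{1,\Lambda/2^j\}$. Geometric waiting times do this in $\tilde O(1)$ time per interval and selected vertex. As in (a), each interval receives $O(\Lambda)$ selected vertices. Join $u$ to those in its first family of intervals, and join those in its second family to $u$.

For $u,v\in T$ fix a longest path, and choose $j$ such that its total $\omega$ lies in $[2^j,2^{j+1})$. All its vertices lie in the appropriate level-$j$ intervals of both $u$ and $v$. One of them is selected with probability at least $1-e^{-\Lambda}$. □

We *tighten* a loose arc once we know that it is tight in every optimum. This means inserting a copy and a reverse arc, neither of them loose. The optimum solutions do not change, and the loose original never again lies on a best walk.

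The connected components of the tightened arcs are called *groups*; each term vertex starts as a group of its own. All differences of $x$ within a group are fixed, so we collect its total demand at one of its vertices. The groups are kept in a heap by absolute demand. While the largest absolute demand $\beta$ is positive, we call the following procedure.

**CONTRACT**

① Set $\delta:=\beta/(8n^3)$. Round $b/\delta$ towards zero, and correct the total at $s_0$. This gives integer demands $b'$ with sum zero and $\|b/\delta-b'\|_1\le2n$.

② Let $T$ consist of the vertices of $G$ with $b'\ne0$ and the neighbours of the term vertices with $b'\ne0$. Form a simple digraph from the arcs of Lemma 6.2 and the arcs at these term vertices. Compute an optimum flow $f'$ for $b'$ in it by [11], with capacities $\|b'\|_1$. Call an arc *heavy* if $f'>2n$ on it.

③ If a term vertex has a heavy arc, identify it with the other end of that arc. Insert its other arcs into $G$ as loose arcs of length 0, and tighten the heavy ones.

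④ For each other heavy arc $(u,v)$: **While** the best walk from $u$ to $v$ has a loose arc, tighten the one named in its value.

**Proof of Theorem 3.3:** We first show that heavy arcs are tight in every optimum. Add the arcs of ② to the network as redundant constraints. Path decomposition and Lemma 6.2 show that $f'$ is optimum for $b'$ in this whole network.

Let $f$ be an optimum flow for $b/\delta$. Decompose $f-f'$ conformally into cycles and into paths of total value at most $2n$. Since both flows are optimum, the cycles have length zero and can be subtracted from $f$. The resulting optimum flow is positive on every heavy arc, and complementary slackness proves the claim.

For an arc in ④, every optimum therefore satisfies $x(v)-x(u)=L(u,v)$. Later insertions cannot increase $L(u,v)$, since the optimum solutions stay feasible. So all arcs on longest $u$-$v$-walks are tight in every optimum, and each tightening is justified.

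After ④, both ends of each heavy arc belong to the same group. At most $n^2$ arcs carry flow between groups, each at most $2n$. So every group now has absolute demand at most $(2n^3+2n)\delta\le\beta/2$.

It follows that a group can have absolute demand at least $\delta$ in only $O(\log n)$ calls before it is merged. Fewer than $2n$ groups ever exist, and each call involves at least one of them. Hence the sets $T$, and the flow problems in ②, have total size $\tilde O(N)$. There are $O(N)$ insertions and tightenings. Restarting [11] when it runs too long turns its expected time bound into one that holds with high probability. The total time is thus $\tilde O(N)$.

The correct answer to each query is unique. So a run with correct answers is independent of the tickets of Lemma 6.1, and the actual run agrees with it with high probability.

When $\beta=0$, all term vertices have been identified with vertices of $G$. The objective is constant on the remaining feasible set, which contains the optimum solutions. Therefore $x(v):=L(s_0,v)$ is an integral optimum. Undoing the normalization completes the proof. □

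All roundings in this paper produce polynomially bounded integers, so each can be done with $O(\log m)$ additions and comparisons. The real numbers that occur are integer combinations of the input with polynomially bounded coefficients. The algorithm of Theorem 5.3 is therefore strongly polynomial.
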